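\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm, bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assum}{Assumption}[section]

\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\uc}{\bm{u}^{\circ}}
\newcommand{\xc}{x^{\circ}}

\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf Selection of Solutions and Lagrange Multipliers by Incremental Proximal Point Algorithms with Fixed Point Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small {\bf Abstract:}
Iiduka's incremental proximal point algorithms for convex optimization over fixed point sets in a real Hilbert space keep no dual variables. It is shown that they nevertheless compute Lagrange multipliers, provided that multipliers exist and the constraint mappings are built from finitely many metric projections. The multiplier that they select solves a nonsymmetric variational inequality and depends on the order of the users. For the Halpern-type algorithm with slowly varying proximal step sizes $\gamma_n$ and anchoring weights $\alpha_n$, the iterates converge for every problem if and only if $\gamma_n^2=O(\alpha_n)$, and the scaled residuals converge for every problem if and only if $\alpha_n=O(\gamma_n^2)$. Hence, exactly one scaling guarantees a strongly convergent primal-dual sequence. For the Krasnosel'ski\u\i-Mann-type algorithm, which includes the cyclic proximal point method, with $\gamma_n$ proportional to $(n+1)^{-a}$, the scaled residuals converge strongly to the selected multiplier when $0<a<1/2$ and need not approach it when $a>1/2$. For a cycle of $m$ steps, the norm of the selected multiplier exceeds the least possible norm by a factor of at most $1/\sin(\pi/m)$, and this bound is attained.}

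\section{Introduction}\label{sec:1}
A solution to a constrained convex optimization problem is most useful when it comes with Lagrange multipliers, which certify its optimality and put a price on each constraint. This is especially true in a network in which the objective functions and constraints belong to different users.

Let $H$ be a real Hilbert space, and let user $i\in\I:=\{1,\ldots,I\}$ hold a convex function $f^{(i)}\colon H\to\mathbb{R}$ and a nonexpansive mapping $T^{(i)}\colon H\to H$. For the problem
\begin{align}\label{problem}
\text{minimize } f(x):=\sum_{i\in\I}f^{(i)}(x)\text{ subject to } x\in X:=\bigcap_{i\in\I}\Fix\big(T^{(i)}\big),
\end{align}
Iiduka \cite{iiduka} proposed two algorithms in which a single vector travels around a ring. Starting from $x_n^{(0)}:=x_n$, user $i$ computes $y_n^{(i)}:=\Prox_{\gamma_nf^{(i)}}(x_n^{(i-1)})$ and then either the {\em Halpern-type} update
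\begin{align}\label{H}
x_n^{(i)}:=\alpha_nx^{(i)}+(1-\alpha_n)T^{(i)}\big(y_n^{(i)}\big),
\end{align}
where $x^{(i)}$ is a private anchor, or the {\em Krasnosel'ski\u\i-Mann-type} update
\begin{align}\label{KM}
x_n^{(i)}:=\alpha_nx_n^{(i-1)}+(1-\alpha_n)T^{(i)}\big(y_n^{(i)}\big).
\end{align}
The iteration ends with $x_{n+1}:=x_n^{(I)}$. Under boundedness and step size conditions, Theorems 3.1 and 4.1 in \cite{iiduka} state that all weak cluster points are optimal in the first case and that at least one is optimal in the second.

Each proximity operator or projection evaluated along the way moves its argument by a small amount, which is then discarded. Divided by $\gamma_n$, this {\em residual} is a subgradient of an objective function or a normal vector to a constraint set. The objective here is to answer the following question: {\em do the scaled residuals converge to a Lagrange multiplier, to which one, and can they do so while the iterates also converge?}

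Three lines of earlier work bear on this question.

(I) {\em Incremental methods.} The analyses of cyclic proximal methods by Passty \cite{passty} and Bertsekas \cite{bertsekas} obtain primal convergence from square-summable step sizes. Recent diagonal methods for optimization over monotone inclusions \cite{bch} also concern primal sequences. The closest selection result is that of Amini and Yousefian \cite{ay}, whose regularized incremental subgradient method converges to a prescribed solution on a compact subset of $\mathbb{R}^N$. In the present notation, their conditions include $\gamma_n^2=o(\alpha_n)$.

(II) {\em Cycles for a fixed step size.} Alternating between two proximity operators amounts to a Moreau-Yosida regularization \cite{mt,bcr}, which regularizes the dual problem by a squared norm. For three or more projections, the cycles have no variational characterization \cite{bcc}. Alwadani, Bauschke, and Wang \cite{abw} described the gap vectors of such cycles through a dual inclusion. The operator $L$ used below extends the strongly monotone linear operator in that description.

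(III) {\em Primal-dual splitting.} Strong convergence to a Kuhn-Tucker point can be obtained by storing and updating dual variables \cite{acs}. With fixed parameters, a frugal resolvent splitting for $m$ monotone operators must carry at least $m-1$ vectors between iterations \cite{ryu,mtam}, whereas \eqref{H} and \eqref{KM} carry only one.

These results do not determine the behavior of the scaled residuals as $\gamma_n\to0$, and no earlier treatment of that question for \eqref{H} or \eqref{KM} appears to have been published. It is studied here for mappings $T^{(i)}$ built from finitely many projections onto intersecting sets, such as those in the consistent case of \cite[Corollary 3.1]{iiduka}. The iterates are not assumed to be bounded.

The first contribution is the identification of a distinguished multiplier $\uc$, called the {\em cyclic multiplier}, and the proof that the scaled residuals $\bm g_n$ of \eqref{H} satisfy
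\begin{align*}
\alpha_n\|x_{n+1}-\xc\|^2+\gamma_n^2\|\bm g_n-\uc\|^2=o\big(\alpha_n+\gamma_n^2\big),
\end{align*}
where $\xc$ is the solution nearest to the mean of the anchors (Theorem \ref{thm:H}). Thus the iterates converge if $\gamma_n^2=O(\alpha_n)$, which includes the borderline case excluded in (I), and the scaled residuals converge if $\alpha_n=O(\gamma_n^2)$. The second contribution is the proof that both conditions are necessary, already for one user in $\mathbb{R}^2$, and that some restriction on $T^{(i)}$ is unavoidable (Theorem \ref{thm:sharp}). The third is the proof that \eqref{KM} also finds its cyclic multiplier, but with step sizes opposite to the classical square-summable ones (Theorem \ref{thm:KM}).

Section \ref{sec:2} collects the preliminaries and defines the cyclic multiplier. Sections \ref{sec:3} and \ref{sec:4} analyze \eqref{H} and \eqref{KM}, respectively. Section \ref{sec:5} computes the effect of the order of the users in examples, and section \ref{sec:6} summarizes the results and lists the remaining questions.

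\section{Mathematical Preliminaries}\label{sec:2}
The notation of \cite{bc} is used. In particular, $\iota_C$ and $P_C$ are the indicator function of and the metric projection onto a nonempty, closed convex set $C$, $\phi^*$ is the conjugate of $\phi$, and $\rightharpoonup$ denotes weak convergence. Also, $[t]_+:=\max\{t,0\}$.

\subsection{Projection mappings and proximity operators}
For a proper, lower semicontinuous, convex $\phi$ and $\gamma>0$, the relation $z=\Prox_{\gamma\phi}(x)$ is equivalent to $(x-z)/\gamma\in\partial\phi(z)$. Moreover, $\partial\phi$ is monotone, and $\Prox_{\gamma\iota_C}=P_C$.

Let $\mathcal{P}$ be the class of mappings obtained from $\Id$ and metric projections by finitely many compositions and convex combinations with positive coefficients. Each member is considered together with a fixed formula of this kind. An example is
\begin{align}\label{T}
T=\frac12\Big(\Id+P_{C_0}\sum_{k=1}^Kw_kP_{C_k}\Big),
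\end{align}
which is the mapping used in \cite[(3.3)]{iiduka}. If the sets in the formula for $T\in\mathcal{P}$ have a common point, then $\Fix(T)$ is their intersection \cite[Chapter 4]{bc}.

\subsection{The optimization problem and its cyclic multiplier}
\begin{prob}\label{prob:1}
Solve \eqref{problem} under the following assumptions:
\begin{enumerate}
\item[{\em (A1)}] $T^{(i)}\in\mathcal{P}$ $(i\in\I)$, and all the sets in their formulas have a common point;
\item[{\em (A2)}] $f^{(i)}\colon H\to\mathbb{R}$ $(i\in\I)$ is convex and continuous.
\end{enumerate}
The solution set and optimal value are denoted by $X^\star$ and $f^\star$.
\end{prob}

In \eqref{KM}, $\alpha_n$ is always taken to be a constant $\alpha\in[0,1)$. One iteration of either algorithm can then be written as a list of {\em elementary steps} $j=1,\ldots,m$, each with an associated function $\phi_j$:
\begin{itemize}
\item an evaluation of $\Prox_{\gamma_nf^{(i)}}$, with $\phi_j:=f^{(i)}$;
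\item an evaluation of a projection $P_C$, with $\phi_j:=\iota_C$;
\item in \eqref{H} only, an anchoring step $x\mapsto\alpha_nx^{(i)}+(1-\alpha_n)x$, with $\phi_j:=0$.
\end{itemize}
Let $\hat z_j$ and $z_j$ be the input and output of step $j$, and put $z_0:=x_n$ and $\hat z_{m+1}:=x_{n+1}$. Then
\begin{align}\label{wiring}
\hat z_j=\sum_{l=0}^{j-1}\pi_{jl}z_l\quad(j=1,\ldots,m+1),
\end{align}
where the coefficients $\pi_{jl}\ge0$ satisfy $\sum_l\pi_{jl}=1$ and do not depend on $n$.

Define $\mu_{m+1}:=1$ and $\mu_l:=\sum_{j>l}\mu_j\pi_{jl}$ $(l=m,\ldots,0)$. Summing these equations gives $\mu_0=1$. For $1\le j\le m$, the weight $\mu_j>0$ is the product of the coefficients of the convex combinations inside which step $j$ is nested. Hence, the anchoring steps have weight $1$, and all proximal steps have the same weight $\theta$, where $\theta=1$ for \eqref{H} and $\theta=1-\alpha$ for \eqref{KM}.

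Let $\HH$ be $H^m$ with the inner product $\langle\bm u,\bm v\rangle:=\sum_{j=1}^m\mu_j\langle u_j,v_j\rangle$, and define
\begin{align*}
Ex:=(x,\ldots,x)\quad\text{and}\quad\Phi(\bm z):=\sum_{j=1}^m\mu_j\phi_j(z_j).
\end{align*}
Then $E^*\bm u=\sum_j\mu_ju_j$, $\partial\Phi(\bm z)=\prod_j\partial\phi_j(z_j)$, and $\Phi\circ E=\theta f+\iota_X$.

The next proposition contains all that is needed about \eqref{wiring}. Its inequality is a strict form of the algebraic stability condition for Runge-Kutta methods \cite{bb}.

\begin{prop}\label{prop:L}
Given $x\in H$ and $\bm r\in\HH$, put $z_0:=x$ and $z_j:=\hat z_j-r_j$ $(j=1,\ldots,m)$, with $\hat z_j$ as in \eqref{wiring}. There is a bounded linear operator $L$ on $\HH$, depending only on $(\pi_{jl})$, such that
\begin{align*}
\bm z=Ex-L\bm r,\quad\hat z_{m+1}=x-E^*\bm r,\quad 2\langle L\bm r,\bm r\rangle\ge\|\bm r\|^2+\|E^*\bm r\|^2.
\end{align*}
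Consequently, for all $x\in H$ and $\bm r\in\HH$,
\begin{align}\label{key}
\|x-E^*\bm r\|^2+\|\bm r\|^2+2\langle\bm r,Ex-L\bm r\rangle\le\|x\|^2.
\end{align}
\end{prop}

\begin{proof}
The vector $\bm z=(z_1,\ldots,z_m)$ is a bounded linear function of $(x,\bm r)$ and equals $Ex$ when $\bm r=0$. This defines $L$. The definition of $(\mu_l)$ and the convexity of $\|\cdot\|^2$ give
\begin{align*}
\sum_{j=1}^{m+1}\mu_j\hat z_j=\sum_{l=0}^m\mu_lz_l\quad\text{and}\quad\sum_{j=1}^{m+1}\mu_j\|\hat z_j\|^2\le\sum_{l=0}^m\mu_l\|z_l\|^2.
\end{align*}
The equation means that $\hat z_{m+1}=x-E^*\bm r$. For $x=0$, the inequality reads $\|E^*\bm r\|^2+\|\bm r-L\bm r\|^2\le\|L\bm r\|^2$, which is the bound on $\langle L\bm r,\bm r\rangle$. Expanding the left side of \eqref{key} completes the proof.
\end{proof}

The existence of a Lagrange multiplier is assumed from now on:
\begin{enumerate}
\item[(A3)] $\Lambda:=\{\bm u\in\HH\colon E^*\bm u=0\text{ and }\bm u\in\partial\Phi(Ex)\text{ for some }x\in H\}\neq\emptyset$.
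\end{enumerate}
For $\bm u\in\Lambda$, the vectors $\mu_ju_j/\theta$ are subgradients of the $f^{(i)}$ and normal vectors to the constraint sets that add up to zero. By the subdifferential sum rule, (A3) holds, for example, when $X^\star\ne\emptyset$ and some point of $X$ is interior to each nonpolyhedral set.

A vector $\bm u\in\ker E^*$ belongs to $\partial\Phi(Ex)$ exactly when $\Phi\ge\Phi(Ex)+\langle\bm u,\cdot\rangle$. This inequality forces $x\in X^\star$ and is then independent of $x$. Hence, $X^\star\neq\emptyset$, and
\begin{align*}
\Lambda=\ker E^*\cap\partial\Phi(Ex)\quad\text{for every }x\in X^\star.
\end{align*}
In particular, $\Lambda$ is closed and convex. Since $L$ is bounded and coercive, Stampacchia's theorem \cite[Theorem II.2.1]{ks} provides exactly one $\uc\in\Lambda$ such that
\begin{align}\label{VI}
\langle L\uc,\bm u-\uc\rangle\ge0\quad(\bm u\in\Lambda).
\end{align}
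This is the {\em cyclic multiplier}. It depends on the problem and on $(\pi_{jl})$, but not on the anchors, the initial point, or $(\gamma_n)$.

For a fixed $\xc\in X^\star$, define the primal and dual gaps
\begin{align*}
V(\bm z):=\Phi(\bm z)-\theta f^\star-\langle\uc,\bm z\rangle,\quad W(\bm g):=\Phi^*(\bm g)+\theta f^\star-\langle\bm g,E\xc\rangle.
\end{align*}
The description of $\Lambda$ and the Fenchel-Young inequality, with its case of equality, yield the following.

\begin{prop}\label{prop:gap}
$V$ and $W$ are nonnegative, convex, and weakly lower semicontinuous. Moreover,
\begin{enumerate}
\item[{\em (i)}] if $V(Ex)=0$, then $x\in X^\star$;
\item[{\em (ii)}] if $W(\bm g)=0$ and $E^*\bm g=0$, then $\bm g\in\Lambda$;
\item[{\em (iii)}] if $\bm g\in\partial\Phi(\bm z)$, then $V(\bm z)+W(\bm g)=\langle\bm g-\uc,\bm z-E\xc\rangle$.
\end{enumerate}
\end{prop}

A weighted form of a standard lemma on sequences \cite[Lemma 2.5]{xu} is also needed.

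\begin{prop}\label{prop:seq}
Let $\beta_n,\kappa_n>0$ satisfy $\beta_n\to0$, $\sum_n\beta_n=\infty$, and $\kappa_{n+1}/\kappa_n=1+o(\beta_n)$. If $a_n,c_n\ge0$ and $a_{n+1}\le(1-\beta_n/2)a_n+\beta_nc_n\kappa_n$ for all large $n$, then $\limsup_na_n/\kappa_n\le8\limsup_nc_n$.
\end{prop}

\begin{proof}
For large $n$, $b_n:=a_n/\kappa_n$ satisfies $b_{n+1}\le(1-\beta_n/4)b_n+2\beta_nc_n$. If $c>8\limsup_nc_n$, then eventually $[b_{n+1}-c]_+\le(1-\beta_n/4)[b_n-c]_+$, so $[b_n-c]_+\to0$.
\end{proof}

\section{Halpern-type Algorithm: Solutions and Multipliers}\label{sec:3}
The following is \cite[Algorithm 3.1]{iiduka} with its residuals recorded.

\begin{algo}\label{alg:H}
\text{ }
\begin{enumerate}
\item[Step 0.] Choose $x_0\in H$, anchors $x^{(i)}\in H$ $(i\in\I)$, $(\alpha_n)\subset(0,1)$, and $(\gamma_n)\subset(0,\infty)$. Put $n:=0$.
\item[Step 1.] Compute \eqref{H} for $i=1,\ldots,I$. Let $\hat z_{n,j}$ and $z_{n,j}$ be the input and output of elementary step $j$. Record $g_{n,j}:=(\hat z_{n,j}-z_{n,j})/\gamma_n$ at each proximal or projection step and $g_{n,j}:=0$ at each anchoring step.
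\item[Step 2.] Put $x_{n+1}:=x_n^{(I)}$, increase $n$ by one, and go to Step 1.
\end{enumerate}
\end{algo}

The vector $\bm g_n:=(g_{n,j})_j$ does not enter later iterations, and each component is known to its user without any communication.

\begin{assum}\label{as:H}
The step sizes satisfy\footnote{Examples are $\gamma_n=\gamma_0/(n+1)^a$ and $\alpha_n=\alpha_0/(n+1)^b$ with $0<a<b<1$. This range contains the range $0<a<b<1-a$ given in \cite{iiduka}. Condition (C2) goes back to Lions \cite{lions}.}
\begin{align*}
&\text{{\em (C1)} } \gamma_n\to0\text{ and }\frac{\alpha_n}{\gamma_n}\to0,\\
&\text{{\em (C2)} } \frac{\alpha_{n+1}}{\alpha_n}=1+o(\alpha_n),\qquad
\text{{\em (C3)} } \frac{\gamma_{n+1}}{\gamma_n}=1+o(\alpha_n).
\end{align*}
\end{assum}

Intuitively, Algorithm \ref{alg:H} regularizes the Kuhn-Tucker system twice. The anchors act on the primal variable with strength $\alpha_n/\gamma_n$, and the incremental evaluation acts on the dual variable through $\gamma_nL$. When the two strengths are comparable, a selection principle of Browder's type \cite{browder} can be expected for the pair. The next theorem makes this precise.

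\begin{thm}\label{thm:H}
Suppose that (A1)--(A3) and Assumption \ref{as:H} hold. Let $\bar x:=(1/I)\sum_{i\in\I}x^{(i)}$ and $\xc:=P_{X^\star}(\bar x)$. Then Algorithm \ref{alg:H} satisfies
\begin{gather}
\alpha_n\sum_{i\in\I}\big\|x_n^{(i)}-\xc\big\|^2+\gamma_n^2\|\bm g_n-\uc\|^2=o\big(\alpha_n+\gamma_n^2\big),\label{main}\\
\sum_{i\in\I}f^{(i)}\big(y_n^{(i)}\big)=f^\star-\gamma_n\langle L\uc,\uc\rangle+o\Big(\gamma_n+\frac{\alpha_n}{\gamma_n}\Big).\label{value}
\end{gather}
\end{thm}

When one of the two weights in \eqref{main} is negligible along a subsequence, the corresponding sequence can fail to converge.

\begin{thm}\label{thm:sharp}
Let the step sizes satisfy Assumption \ref{as:H}, and let $H:=\mathbb{R}^2$, $I:=1$, $C:=[-1,1]\times\{0\}$, and $x_0:=0$. In each of the following cases, there are a Lipschitz convex function $f$ and an anchor with the stated property.
\begin{enumerate}
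\item[{\em (i)}] If $\sup_n\gamma_n^2/\alpha_n=\infty$ and $T^{(1)}=P_C$, then $(x_n)$ does not converge.
\item[{\em (ii)}] If $\sup_n\alpha_n/\gamma_n^2=\infty$ and $T^{(1)}=P_C$, then $(\bm g_n)$ does not converge.
\item[{\em (iii)}] With no further condition on the step sizes, and for some firmly nonexpansive $T^{(1)}$ with $\Fix(T^{(1)})=C$, $(x_n)$ is bounded and does not converge.
\end{enumerate}
\end{thm}

The problems in (i) and (ii) satisfy (A1)--(A3) because $C$ is compact and $f$ is continuous. The two theorems therefore give the following characterization.

\begin{cor}\label{cor:H}
Fix step sizes satisfying Assumption \ref{as:H}, and consider all problems satisfying (A1)--(A3), with all anchors and initial points.
\begin{enumerate}
\item[{\em (i)}] $(x_n)$ always converges if and only if $\gamma_n^2=O(\alpha_n)$. In that case, each $(x_n^{(i)})$ converges strongly to $P_{X^\star}(\bar x)$.
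\item[{\em (ii)}] $(\bm g_n)$ always converges if and only if $\alpha_n=O(\gamma_n^2)$. In that case, it converges strongly to $\uc$.
\end{enumerate}
\end{cor}

\subsection{Proof of Theorem \ref{thm:H}}
The assumptions of Theorem \ref{thm:H} are in force throughout this subsection. Put
\begin{align*}
\beta_n:=\frac{\alpha_n}{1-\alpha_n},\quad\varepsilon_n:=\frac{\beta_n}{\gamma_n},\quad\rho_n:=\beta_n+\gamma_n^2.
\end{align*}
These sequences tend to $0$. For each of them, and for their products and quotients, the ratio of consecutive terms is $1+o(\beta_n)$. Condition (C2) gives $1/\alpha_{n+1}-1/\alpha_n\to0$, so $\sum_n\beta_n=\infty$.

At the anchoring step of user $i$, the input minus the output is $\beta_n(x_n^{(i)}-x^{(i)})$. Let $\bm h_n\in\HH$ have the component $x_n^{(i)}-x^{(i)}$ at that step $(i\in\I)$ and $0$ at all other steps, and let $\bm G_n:=\bm g_n+\varepsilon_n\bm h_n$. Proposition \ref{prop:L} gives
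\begin{align}\label{system}
\bm z_n=Ex_n-\gamma_nL\bm G_n,\quad x_{n+1}=x_n-\gamma_nE^*\bm G_n,\quad\bm g_n\in\partial\Phi(\bm z_n).
\end{align}
The following abbreviations are used:
\begin{align*}
&R_n:=\|x_n-\xc\|,\quad d_n:=\|x_{n+1}-x_n\|,\quad\Delta_n:=V(\bm z_n)+W(\bm g_n),\\
&A_n:=\Big(\sum_{i\in\I}\big\|x_n^{(i)}-\xc\big\|^2\Big)^{1/2},\quad p_n:=\sum_{i\in\I}\big\langle\xc-x^{(i)},x_n^{(i)}-\xc\big\rangle,\\
&B_n:=\|\bm G_n-\uc\|,\quad q_n:=\langle L\uc,\bm G_n-\uc\rangle.
\end{align*}
Since $\bm g_n$ and $\uc$ vanish at the anchoring steps, $\|\bm g_n-\uc\|\le B_n$.

\begin{lem}\label{lem:1}
There is a constant $M$ such that, for all $n$,
\begin{align}
2\gamma_n\Delta_n+2\beta_n(A_n^2+p_n)+\gamma_n^2(B_n^2+2q_n)&\le R_n^2-R_{n+1}^2,\label{e1}\\
2\gamma_n\Delta_n+\beta_nA_n^2+\tfrac12\gamma_n^2B_n^2&\le R_n^2-R_{n+1}^2+M\rho_n.\label{e2}
\end{align}
Moreover, $R_n^2=O(\rho_n/\beta_n)$, and
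\begin{align}\label{e3}
\beta_n\|\bm h_n\|^2+\gamma_n^2\|\bm G_n\|^2=O\big(\rho_n+d_n^2/\beta_n\big).
\end{align}
\end{lem}

\begin{proof}
Apply \eqref{key} with $x:=x_n-\xc$ and $\bm r:=\gamma_n(\bm G_n-\uc)$. By \eqref{system} and $E^*\uc=0$,
\begin{align*}
x-E^*\bm r=x_{n+1}-\xc,\quad Ex-L\bm r=\bm z_n-E\xc+\gamma_nL\uc.
\end{align*}
Proposition \ref{prop:gap}(iii) gives $\langle\bm G_n-\uc,\bm z_n-E\xc\rangle=\Delta_n+\varepsilon_n(A_n^2+p_n)$, and \eqref{e1} follows. With $M:=\sum_i\|\xc-x^{(i)}\|^2+2\|L\uc\|^2$, Young's inequality gives $2p_n\ge-A_n^2-M$ and $2q_n\ge-B_n^2/2-M$. This proves \eqref{e2}.

Since $A_n\ge R_{n+1}$, \eqref{e2} implies that $(1+\beta_n)R_{n+1}^2\le R_n^2+M\rho_n$. Proposition \ref{prop:seq} with $\kappa_n:=\rho_n/\beta_n$ yields $R_n^2=O(\rho_n/\beta_n)$. Finally, \eqref{e3} follows from \eqref{e2}, $\|\bm h_n\|\le A_n+\sqrt M$, $\|\bm G_n\|\le B_n+\|\uc\|$, and
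\begin{align*}
R_n^2-R_{n+1}^2\le2R_nd_n\le\beta_nR_n^2+d_n^2/\beta_n.
\end{align*}
This completes the proof.
\end{proof}

The next lemma is the main estimate. In its proof, the term $\|\bm r\|^2$ in \eqref{key} absorbs the error caused by the change in $\gamma_n$, so no bound on the subgradients is needed.

\begin{lem}\label{lem:2}
$d_n^2=o(\beta_n\rho_n)$.
\end{lem}

\begin{proof}
Let $v_n:=x_{n+1}-x_n$, and apply \eqref{key} with $x:=v_n$ and $\bm r:=\gamma_{n+1}(\bm G_{n+1}-\bm G_n)$. By \eqref{system},
\begin{align*}
x-E^*\bm r&=v_{n+1}+(1-\gamma_{n+1}/\gamma_n)v_n,\\
Ex-L\bm r&=\bm z_{n+1}-\bm z_n+(\gamma_{n+1}-\gamma_n)L\bm G_n.
\end{align*}
Condition (C3) and completion of the square give
\begin{align*}
\|x-E^*\bm r\|^2&\ge d_{n+1}^2-o(\beta_n)\big(d_n^2+d_{n+1}^2\big),\\
\|\bm r\|^2+2(\gamma_{n+1}-\gamma_n)\langle\bm r,L\bm G_n\rangle&\ge-o(\beta_n^2)\,\gamma_n^2\|\bm G_n\|^2.
\end{align*}
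For the remaining term, write
\begin{align*}
\bm r=\gamma_{n+1}(\bm g_{n+1}-\bm g_n)+\beta_{n+1}(\bm h_{n+1}-\bm h_n)+\gamma_{n+1}(\varepsilon_{n+1}-\varepsilon_n)\bm h_n,
\end{align*}
where the last coefficient is $o(\beta_n^2)$. The vectors $\bm z_{n+1}-\bm z_n$ and $\bm h_{n+1}-\bm h_n$ agree at the anchoring steps, and the component of user $I$ shows that $\|\bm h_{n+1}-\bm h_n\|\ge d_{n+1}$. Hence, the monotonicity of $\partial\Phi$ and Young's inequality give, for large $n$,
\begin{align*}
2\langle\bm r,\bm z_{n+1}-\bm z_n\rangle
&\ge2\beta_{n+1}\|\bm h_{n+1}-\bm h_n\|^2-o(\beta_n^2)\|\bm h_n\|\,\|\bm h_{n+1}-\bm h_n\|\\
&\ge\beta_nd_{n+1}^2-o(\beta_n^3)\|\bm h_n\|^2.
\end{align*}
Inserting the three estimates into \eqref{key} and using \eqref{e3} lead to
\begin{align*}
\big(1+\beta_n-o(\beta_n)\big)d_{n+1}^2\le\big(1+o(\beta_n)\big)d_n^2+o\big(\beta_n^2\rho_n\big).
\end{align*}
Thus $d_{n+1}^2\le(1-\beta_n/2)d_n^2+\beta_n\,o(\beta_n\rho_n)$ for large $n$, and Proposition \ref{prop:seq} applies with $\kappa_n:=\beta_n\rho_n$.
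\end{proof}

Lemmas \ref{lem:1} and \ref{lem:2} show that
\begin{align}\label{e4}
R_n^2-R_{n+1}^2\le2R_nd_n=o(\rho_n),\quad\gamma_n\Delta_n+\beta_nA_n^2+\gamma_n^2B_n^2=O(\rho_n).
\end{align}
In particular, $\Delta_n=O(\varepsilon_n+\gamma_n)\to0$, and $\bm z_n-Ex_n=-\gamma_nL\bm G_n\to0$.

\begin{lem}\label{lem:3}
Let $\lambda_n:=\beta_n/\rho_n\in(0,1)$. Then
\begin{enumerate}
\item[{\em (i)}] $\liminf_n\lambda_np_n\ge0$;
\item[{\em (ii)}] $\liminf_n(1-\lambda_n)q_n\ge0$;
\item[{\em (iii)}] \eqref{main} and \eqref{value} hold.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By \eqref{e4}, $\lambda_nA_n^2$ is bounded, so $\lambda_np_n=O(\sqrt{\lambda_n})$. Suppose that $\lambda_np_n\le-\delta<0$ along a subsequence. Along it, $\lambda_n$ is bounded away from $0$, and $A_n$ is bounded. Since $\bm z_n-Ex_n\to0$, a further subsequence satisfies $\bm z_n\rightharpoonup E\hat x$ for some $\hat x\in H$. From $V(\bm z_n)\to0$ and Proposition \ref{prop:gap}(i), $\hat x\in X^\star$. Therefore,
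\begin{align*}
p_n\to I\langle\xc-\bar x,\hat x-\xc\rangle\ge0
\end{align*}
along that subsequence, which contradicts $p_n\le-\delta$.

(ii) Similarly, $(1-\lambda_n)B_n^2$ is bounded. If $(1-\lambda_n)q_n\le-\delta<0$ along a subsequence, then $\rho_n=O(\gamma_n^2)$ along it, and a further subsequence satisfies $\bm G_n\rightharpoonup\hat{\bm u}$. On this subsequence, \eqref{e3} and Lemma \ref{lem:2} give
\begin{align*}
\|\varepsilon_n\bm h_n\|^2=O\big(\beta_n\rho_n/\gamma_n^2\big)\to0,\quad\|E^*\bm G_n\|^2=d_n^2/\gamma_n^2\to0.
\end{align*}
Hence, $\bm g_n\rightharpoonup\hat{\bm u}$ and $E^*\hat{\bm u}=0$. From $W(\bm g_n)\to0$ and Proposition \ref{prop:gap}(ii), $\hat{\bm u}\in\Lambda$. Then \eqref{VI} gives $q_n\to\langle L\uc,\hat{\bm u}-\uc\rangle\ge0$, which is a contradiction.

(iii) Dividing \eqref{e1} by $\rho_n$ and using \eqref{e4}, (i), and (ii) yield
\begin{align*}
\gamma_n\Delta_n+\beta_nA_n^2+\gamma_n^2B_n^2=o(\rho_n),
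\end{align*}
which proves \eqref{main}. Next, \eqref{system} and $E^*\uc=0$ give
\begin{align}\label{e5}
\Phi(\bm z_n)-\theta f^\star=V(\bm z_n)-\gamma_n\langle\uc,L\bm G_n\rangle=-\gamma_n\langle L\uc,\uc\rangle+O(\Delta_n+\gamma_nB_n).
\end{align}
Here $\theta=1$ and $\Phi(\bm z_n)=\sum_if^{(i)}(y_n^{(i)})$. The error term is $o(\rho_n/\gamma_n)$ because $\sqrt{\rho_n}\le\rho_n/\gamma_n$. This proves \eqref{value} and Theorem \ref{thm:H}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
In (i) and (ii), the anchor is chosen in $C$, so that $x_n=(s_n,0)\in C$ for all $n$. For the index $n$ under discussion, write $y_n^{(1)}=(s',t')$ and $g_{n,1}=(g',g'')\in\partial f(s',t')$. Thus $s'=s_n-\gamma_ng'$ and $t'=-\gamma_ng''$.

\begin{proof}[Proof of (i)]
Call $\{n,\ldots,n+\lceil1/\alpha_n\rceil\}$ the window of $n$. Since $1/\alpha_{l+1}-1/\alpha_l\to0$, the ratio $\alpha_l/\alpha_n$ tends to $1$ uniformly for $l$ in this window. By (C3), so does $\gamma_l/\gamma_n$. Choose $n_1<n_2<\cdots$ such that both ratios lie in $[1/2,2]$ on the window of each $n_k$ and such that
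\begin{align*}
\gamma_{n_1}\le1,\quad\tau_{k+1}\le\frac{\tau_k}{100},\quad\alpha_{n_k}\le\frac{\delta_k}{4},
\end{align*}
where $\eta_k:=2^{-k-1}$, $\tau_k:=\gamma_{n_k}/25$, and $\delta_k:=\eta_k\gamma_{n_k}^2/100$. The last requirement can be met because $\gamma_n^2/\alpha_n$ is unbounded. Take the anchor $0$ and the Lipschitz convex function
\begin{align*}
f(s,t):=-t+\sum_{k=1}^\infty\eta_k\Big[t-\tau_k\big(3+(-1)^ks\big)\Big]_+.
\end{align*}
All of its subgradients satisfy $|g'|\le1/50$ and $g''\in[-1,-1/2]$.

Let $n$ lie in the window of $n_k$. Then $|s'|\le2$ and $6\tau_k\le t'\le50\tau_k$. Hence, at $(s',t')$, the argument of the $k$th bracket is positive, and the arguments of all earlier brackets are negative. The sum of the later terms has a Lipschitz constant in $s$ of at most $\eta_k\tau_k/100$. It follows that
\begin{align*}
(-1)^k(s'-s_n)\ge\gamma_n\eta_k\tau_k/2\ge\delta_k.
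\end{align*}
Since $s_{n+1}=(1-\alpha_n)P_{[-1,1]}(s')$ and $\alpha_n\le\delta_k/2$,
\begin{align*}
(-1)^ks_{n+1}\ge\min\big\{1-\delta_k/2,\ (-1)^ks_n+\delta_k/2\big\}.
\end{align*}
The window contains at least $4/\delta_k$ steps, so $(-1)^ks_n\ge1-\delta_k/2$ at its end. Both $(1,0)$ and $(-1,0)$ are thus cluster points of $(x_n)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Here $\varepsilon_n\to0$ while $\varepsilon_n/\gamma_n$ is unbounded. Choose $n_1<n_2<\cdots$ such that $\delta_k:=\varepsilon_{n_k}/4$ satisfies $\delta_{k+1}\le4^{-k}\delta_k$ and $\gamma_{n_k}\le4^{-k}\delta_k$. Take the anchor $(1,0)$ and
\begin{align*}
f:=\sup_{k\ge1}\ell_k,\quad\text{where }\ell_k(s,t):=\delta_k\big(s-2^{-k}\big)+(-1)^kt.
\end{align*}
This function is convex and Lipschitz, and letting $k\to\infty$ shows that $f(s,t)\ge|t|$. Moreover, $X^\star=[-1,0]\times\{0\}$, so $\xc=0$.

Let $n=n_k$ and $k\to\infty$. Then $\rho_n/\beta_n\to1$, so \eqref{main} and Lemma \ref{lem:2} give $s_{n+1}\to0$ and $d_n=o(\beta_n)$. Hence, $s'\to0$, and $P_C$ does not change $s'$ for large $k$. The first coordinate of the iteration then reads $s_n-s_{n+1}=\gamma_ng'+\beta_n(s_{n+1}-1)$, which implies that
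\begin{align}\label{slope}
g'=(4+o(1))\delta_k.
\end{align}

Write $f=\max\{\ell_1,\ldots,\ell_k,F\}$ with $F:=\sup_{j>k}\ell_j$. The vector $(g',g'')$ is a convex combination of subgradients of the functions that attain this maximum at $(s',t')$. The subgradients of $\ell_k$ and $F$ have first components of at most $\delta_k$. By \eqref{slope}, some $\ell_j$ with $j<k$ therefore attains the maximum, and $f(s',t')\ge|t'|$ forces $s'\ge2^{-j}\ge2^{1-k}$. Since $s'\le1$ and $|t'|\le\gamma_n$, for large $k$,
\begin{align*}
\ell_k(s',t')-F(s',t')\ge2^{-k}\delta_k-\delta_{k+1}-2\gamma_n\ge\big(2^{-k}-3\cdot4^{-k}\big)\delta_k>0.
\end{align*}
Thus $(g',g'')=\sum_{j\le k}w_j(\delta_j,(-1)^j)$ for some convex weights $w_j$, which depend on $k$. From $(1-w_k)\delta_{k-1}\le g'\le5\delta_k$, it follows that $w_k\to1$. Therefore, $g''-(-1)^k\to0$, and $(\bm g_n)$ does not converge.
\end{proof}

\begin{proof}[Proof of (iii)]
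In view of (i), it may be assumed that $\gamma_n^2=O(\alpha_n)$. Take the anchor $0$, $f(s,t):=-t$, and the trapezoids
\begin{align*}
C_k:=\big\{(s,t)\colon|s|\le1,\ 0\le t\le4^{-k}\big(2+(-1)^ks\big)\big\}\quad(k\ge1),
\end{align*}
which decrease to $C$. Put $T_1:=P_{C_1}$ and $N_0:=0$. Suppose that $T_k$ has been defined as a convex combination of $P_{C_1},\ldots,P_{C_k}$ with positive weights. The problem with $T^{(1)}=T_k$ satisfies (A1)--(A3) and has the unique solution $((-1)^k,3\cdot4^{-k})$. By Theorem \ref{thm:H}, there is $N_k>N_{k-1}$ such that the first coordinate of its $N_k$th iterate, multiplied by $(-1)^k$, exceeds $3/4$. Define
\begin{align*}
T_{k+1}:=(1-w_k)T_k+w_kP_{C_{k+1}},\quad\text{where }w_k:=\frac{2^{-k}}{12N_k}.
\end{align*}
All of these mappings take values in $C_1$, whose diameter is less than $3$. Hence, $(T_k)$ converges uniformly to a mapping $T$ with $\sup_x\|T(x)-T_k(x)\|\le1/(4N_k)$. Since $T$ is a countable convex combination of the $P_{C_k}$ with positive weights, it is firmly nonexpansive, and $\Fix(T)=C$. By nonexpansivity, the $N_k$th iterates for $T$ and $T_k$ differ by at most $1/4$. The iterates for $T$ stay in $C_1$, and their first coordinates are above $1/2$ infinitely often and below $-1/2$ infinitely often.
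\end{proof}

\section{Krasnosel'ski\u\i-Mann-type Algorithm: Multipliers}\label{sec:4}
This section considers \cite[Algorithm 4.1]{iiduka}, which has no anchors.

\begin{algo}\label{alg:KM}
Proceed as in Algorithm \ref{alg:H}, with \eqref{KM} in place of \eqref{H}, and record $g_{n,j}:=(\hat z_{n,j}-z_{n,j})/\gamma_n$ at every elementary step.
\end{algo}

\begin{assum}\label{as:KM}
$\alpha_n=\alpha\in[0,1)$ for all $n$, and $(\gamma_n)\subset(0,\infty)$ is nonincreasing with limit $0$.
\end{assum}

When $\alpha=0$ and each $T^{(i)}$ is $\Id$ or a projection, Algorithm \ref{alg:KM} is the cyclic proximal point method \cite{passty,bertsekas}. The next theorem shows that the usual condition $\sum_n\gamma_n^2<\infty$ is exactly the one under which the cyclic multiplier can fail to be a cluster point of $(\bm g_n)$.

\begin{thm}\label{thm:KM}
Under (A1)--(A3) and Assumption \ref{as:KM}, Algorithm \ref{alg:KM} has the following properties.
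\begin{enumerate}
\item[{\em (i)}] If $S_N:=\sum_{n=0}^N\gamma_n^2\to\infty$, then $\sum_{n=0}^N\gamma_n^2\|\bm g_n-\uc\|^2=o(S_N)$. In particular, $\uc$ is a strong cluster point of $(\bm g_n)$.
\item[{\em (ii)}] If $\gamma_n=\gamma_0/(n+1)^a$ with $0<a<1/2$, then $(\bm g_n)$ converges strongly to $\uc$, $\|E^*\bm g_n\|=O(n^{-1/2})$, and
\begin{align*}
\sum_{i\in\I}f^{(i)}\big(y_n^{(i)}\big)=f^\star-\frac{\gamma_n}{1-\alpha}\langle L\uc,\uc\rangle+o(\gamma_n).
\end{align*}
\item[{\em (iii)}] If $\sum_n\gamma_n^2<\infty$, then there are a problem with $I=1$ satisfying (A1)--(A3) and an initial point for which $\inf_n\|\bm g_n-\uc\|>0$.
\end{enumerate}
\end{thm}

\subsection{Proof of Theorem \ref{thm:KM}}
Fix any $\xc\in X^\star$, and keep the notation of section \ref{sec:3} with $\bm G_n=\bm g_n$. Relations \eqref{system} and \eqref{e5} remain valid, and the proof of \eqref{e1} gives
\begin{align}\label{k1}
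2\gamma_n\Delta_n+\gamma_n^2(B_n^2+2q_n)\le R_n^2-R_{n+1}^2.
\end{align}
The first lemma contains part (i).

\begin{lem}\label{lem:4}
If $S_N\to\infty$, then $R_{N+1}^2+\sum_{n=0}^N(2\gamma_n\Delta_n+\gamma_n^2B_n^2)=o(S_N)$.
\end{lem}

\begin{proof}
Let $\bar{\bm g}_N:=S_N^{-1}\sum_{n=0}^N\gamma_n^2\bm g_n$. Summing \eqref{k1} gives
\begin{align}\label{k2}
R_{N+1}^2+\sum_{n=0}^N\big(2\gamma_n\Delta_n+\gamma_n^2B_n^2\big)\le R_0^2-2S_N\langle L\uc,\bar{\bm g}_N-\uc\rangle.
\end{align}
The left side is at least $S_N\|\bar{\bm g}_N-\uc\|^2$. Hence, $(\bar{\bm g}_N)$ is bounded, and the left side is $O(S_N)$. Since $\gamma_n\to0$ and $S_N\to\infty$, the convexity of $W$ implies that
\begin{align*}
W(\bar{\bm g}_N)\le\frac1{S_N}\sum_{n=0}^N\gamma_n\cdot\gamma_n\Delta_n\to0.
\end{align*}
Summation by parts and the monotonicity of $(\gamma_n)$ give
\begin{align*}
\|E^*\bar{\bm g}_N\|=\frac1{S_N}\Big\|\sum_{n=0}^N\gamma_n(x_n-x_{n+1})\Big\|\le\frac{2\gamma_0}{S_N}\max_{n\le N+1}R_n=O\big(S_N^{-1/2}\big).
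\end{align*}
By Proposition \ref{prop:gap}(ii), all weak cluster points of $(\bar{\bm g}_N)$ lie in $\Lambda$. Thus \eqref{VI} gives $\liminf_N\langle L\uc,\bar{\bm g}_N-\uc\rangle\ge0$, and the claim follows from \eqref{k2}.
\end{proof}

The passage from averages to the whole sequence rests on the next lemma.

\begin{lem}\label{lem:5}
For the step sizes in Theorem \ref{thm:KM}(ii), $e_n:=E^*\bm g_n$ satisfies $\|e_n\|^2=O(1/n)$.
\end{lem}

\begin{proof}
Here $S_N\to\infty$, $S_N=O(N\gamma_N^2)$, and $\gamma_n\ge\gamma_N$ for $n\le N$. Lemma \ref{lem:4} therefore gives
\begin{align}\label{k3}
R_N=o\big(\sqrt N\gamma_N\big)\quad\text{and}\quad\sum_{n=0}^N\Big(\frac{\Delta_n}{\gamma_n}+B_n^2\Big)=o(N).
\end{align}
For $n\ge1$, put $\bm w_n:=\bm g_n-\bm g_{n-1}$, $c_n:=1+B_n$, and $\chi_n:=1-\gamma_n/\gamma_{n-1}\in[0,1/n]$. By \eqref{system},
\begin{align}\label{k4}
\frac{\bm z_{n-1}-\bm z_n}{\gamma_{n-1}}=Ee_{n-1}+L\bm w_n-\chi_nL\bm g_n.
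\end{align}
Let $K$ denote a sufficiently large constant. The inner product of \eqref{k4} with $\bm w_n$ is nonpositive because $\partial\Phi$ is monotone. Since $2\langle L\bm w_n,\bm w_n\rangle\ge\|\bm w_n\|^2+\|e_n-e_{n-1}\|^2$, this implies that
\begin{align}\label{k5}
\|e_n\|^2+\|\bm w_n\|^2\le\|e_{n-1}\|^2+\frac Knc_n\|\bm w_n\|.
\end{align}
The inner product of \eqref{k4} with $\bm g_n-\uc\in\partial V(\bm z_n)$ is at most $(V(\bm z_{n-1})-V(\bm z_n))/\gamma_{n-1}$. Its first term is
\begin{align*}
\langle e_n,e_{n-1}\rangle=\|e_n\|^2-\langle E^*(\bm g_n-\uc),E^*\bm w_n\rangle.
\end{align*}
Accordingly,
\begin{align}\label{k6}
\|e_n\|^2\le\frac{V(\bm z_{n-1})-V(\bm z_n)}{\gamma_{n-1}}+Kc_n\|\bm w_n\|+\frac Knc_n^2.
\end{align}
Multiply \eqref{k5} by $n^2$ and \eqref{k6} by $2n+1\le3n$, and add them. With $\nu_n:=(2n+1)/\gamma_{n-1}$ and the bound $4Kc_nn\|\bm w_n\|-n^2\|\bm w_n\|^2\le4K^2c_n^2$, the result is
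\begin{align*}
(n+1)^2\|e_n\|^2-n^2\|e_{n-1}\|^2\le\nu_n\big(V(\bm z_{n-1})-V(\bm z_n)\big)+(4K^2+3K)c_n^2.
\end{align*}
Now $0\le\nu_{n+1}-\nu_n=O(1/\gamma_n)$ and $0\le V(\bm z_n)\le\Delta_n$. Summation by parts and \eqref{k3} show that $(N+1)^2\|e_N\|^2=O(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:KM}(ii)]
Lemma \ref{lem:5} and \eqref{k3} give $R_n^2-R_{n+1}^2\le2R_n\gamma_n\|e_n\|=o(\gamma_n^2)$. Hence, by \eqref{k1},
\begin{align*}
2\Delta_n/\gamma_n+B_n^2+2q_n\le o(1).
\end{align*}
Since $|q_n|\le\|L\uc\|B_n$, the sequence $(\bm g_n)$ is bounded, and $W(\bm g_n)\le\Delta_n\to0$. Together with $e_n\to0$, this places all weak cluster points of $(\bm g_n)$ in $\Lambda$, so $\liminf_nq_n\ge0$. Therefore, $B_n\to0$ and $\Delta_n=o(\gamma_n)$. The expansion of the objective values follows from \eqref{e5} with $\theta=1-\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:KM}(iii)]
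Let $H:=\ell^2\times\mathbb{R}$, let $T^{(1)}$ be the projection onto $\ell^2\times\{0\}$, and put $\Gamma_k:=\sum_{l=0}^k\gamma_l$ and $\Gamma_{-1}:=0$. Define
\begin{align*}
f(s,t):=[\psi(s)+t]_+,\quad\text{where }\psi(s):=\frac12\sum_{k=0}^\infty\frac{s_k^2}{\Gamma_k}.
\end{align*}
The origin minimizes $f$ over $H$, so $0\in\Lambda$ and $\uc=0$. Take $x_0:=(\xi,0)$ with $\xi_k:=4\sqrt{(\gamma_k-\gamma_{k+1})\Gamma_k}$. Exchanging the order of summation gives $\|\xi\|^2=16\sum_l\gamma_l^2<\infty$.

Suppose inductively that $x_n=(s,0)$ with $s_k\ge\xi_k\exp(-\Gamma_{n-1}/\Gamma_k)$ for all $k$, and let $\sigma:=\Prox_{\gamma_n\psi}(s)$. Then $s_k\ge\sigma_k=s_k/(1+\gamma_n/\Gamma_k)\ge\xi_k\exp(-\Gamma_n/\Gamma_k)$, and
\begin{align*}
\psi(\sigma)\ge8\exp(-2)\sum_{k\ge n}(\gamma_k-\gamma_{k+1})>\gamma_n.
\end{align*}
Thus $f$ has the gradient $(\nabla\psi(\sigma),1)$ at $(\sigma,-\gamma_n)$, and this point is $\Prox_{\gamma_nf}(x_n)$. It follows that $\|g_{n,1}\|\ge1$ and $x_{n+1}=(\alpha s+(1-\alpha)\sigma,0)$, which completes the induction.
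\end{proof}

\section{Examples}\label{sec:5}
\subsection{Choice of step sizes}
For $\gamma_n=\gamma_0/(n+1)^a$ and $\alpha_n=\alpha_0/(n+1)^b$ with $0<a<b<1$, Corollary \ref{cor:H} reads as follows.
\begin{center}
\begin{tabular}{l||l|l}
\hline
 & iterates & scaled residuals\\
\hline
$b<2a$ & converge to $P_{X^\star}(\bar x)$ & may fail to converge\\
$b=2a$ & converge to $P_{X^\star}(\bar x)$ & converge to $\uc$\\
$b>2a$ & may fail to converge & converge to $\uc$\\
\hline
\end{tabular}
\end{center}
Of the two pairs of exponents tested in \cite[section 5]{iiduka}, $(a,b)=(1/4,1/2)$ lies exactly on the critical line, whereas $(1/8,3/4)$ belongs to the last row.

\subsection{Order of the users}
Suppose that each $T^{(i)}$ is $\Id$ or a composition of projections, and consider Algorithm \ref{alg:H}, or Algorithm \ref{alg:KM} with $\alpha=0$. Then $\mu_j=1$ and $(L\bm r)_j=r_1+\cdots+r_j$. Multipliers vanish at the anchoring steps, so these steps can be omitted from \eqref{VI}. In this subsection, $m$ counts only the remaining steps.

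For example, let $H:=\mathbb{R}$, $T^{(i)}:=\Id$, $f^{(1)}(x):=|x+1|$, and $f^{(2)}(x)=f^{(3)}(x):=2|x|$. Then $X^\star=\{0\}$ and $\Lambda=\{(1,\lambda,-1-\lambda)\colon-2\le\lambda\le1\}$. The multiplier of least norm is $(1,-1/2,-1/2)$. However, $L(1,-1,0)=(1,0,0)$, so $\uc=(1,-1,0)$. Although users 2 and 3 are identical, the one who comes directly after user 1 is assigned the whole price.

The largest possible effect of the order on the norm can be determined exactly.

\begin{prop}\label{prop:order}
In the setting of this subsection, for every $m\ge2$,
\begin{align*}
\|\uc\|\le\frac1{\sin(\pi/m)}\min_{\bm u\in\Lambda}\|\bm u\|.
\end{align*}
Equality holds, with both sides positive, for a problem with $m$ users in $\mathbb{R}^2$.
\end{prop}

\begin{proof}
Let $\bm v$ be $L\uc$ with the mean of its components subtracted from each component. Since $\sum_ju_j^\circ=0$, the relation $v_j-v_{j-1}=u_j^\circ$ holds cyclically. The discrete Wirtinger inequality \cite{ftt} states that $\sum_j\|v_j-v_{j-1}\|^2\ge4\sin^2(\pi/m)\sum_j\|v_j\|^2$ for a cyclic sequence with mean zero. Hence, for $\bm u\in\Lambda$, \eqref{VI} gives
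\begin{align*}
\frac12\|\uc\|^2=\langle L\uc,\uc\rangle\le\langle L\uc,\bm u\rangle=\langle\bm v,\bm u\rangle\le\frac{\|\uc\|\,\|\bm u\|}{2\sin(\pi/m)}.
\end{align*}

For the case of equality, identify $\mathbb{R}^2$ with $\mathbb{C}$, and put $\omega:=\exp(2\pi\mathrm{i}/m)$, $c:=\cot(\pi/m)$, $T^{(j)}:=\Id$, and
\begin{align*}
f^{(j)}(x):=\langle\omega^j,x\rangle+c\,|\langle\mathrm{i}\omega^j,x\rangle|\quad(j=1,\ldots,m).
\end{align*}
Then $0\in X^\star$, and $\Lambda$ consists of the vectors with $u_j\in(1+\mathrm{i}[-c,c])\omega^j$ and $\sum_ju_j=0$. Its element of least norm is $(\omega^j)_j$. The element $\tilde{\bm u}$ with $\tilde u_j:=(1+\mathrm{i}c)\omega^j$ satisfies
\begin{align*}
\tilde u_j=\frac{\omega^j-\omega^{j-1}}{2\sin^2(\pi/m)}\quad\text{and}\quad(L\tilde{\bm u})_j=\frac{\omega^j-1}{2\sin^2(\pi/m)}.
\end{align*}
For $\bm u\in\Lambda$, the differences $u_j-\tilde u_j$ are orthogonal to $\omega^j$ and add up to zero. Thus $\langle L\tilde{\bm u},\bm u-\tilde{\bm u}\rangle=0$, and $\uc=\tilde{\bm u}$. Finally, $|1+\mathrm{i}c|=1/\sin(\pi/m)$.
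\end{proof}

For $m=2$, Proposition \ref{prop:order} recovers the least-norm multiplier expected from Moreau-Yosida regularization. For every $m\ge3$, it shows that this description is false in general.

\section{Conclusion and future work}\label{sec:6}
The residuals discarded by the incremental proximal point algorithms of \cite{iiduka} were shown to select a Lagrange multiplier, which is determined by the order of evaluation through \eqref{VI}. The Halpern-type algorithm also selects the solution nearest to the mean of the private anchors. Under Assumption \ref{as:H}, it delivers both for every problem exactly when $\alpha_n$ is comparable to $\gamma_n^2$. For the Krasnosel'ski\u\i-Mann-type algorithm under Assumption \ref{as:KM}, the cyclic multiplier is always a cluster point of the scaled residuals exactly when $\sum_n\gamma_n^2=\infty$, and it is their limit for power step sizes with $0<a<1/2$.

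Two cases are not settled here. At $a=1/2$, Theorem \ref{thm:KM} gives convergence only in weighted mean square. Also, (A1) excludes mappings of the form \eqref{T} whose sets have no common point. Theorem \ref{thm:sharp}(iii) shows that an extension of Corollary \ref{cor:H} to such mappings would have to use more than their firm nonexpansivity.

\end{document}
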